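# Integer doses make the linear-quadratic fractionation problem weakly NP-hard, with two sharp complexity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard linear-quadratic fractionation problem reduces to a linear program in the total dose $x$ and the sum of squared doses $y$. We ask what happens when every dose must be a whole number of fixed dose steps. With binary-encoded data, the problem becomes NP-hard for a single organ-at-risk and every fixed number $N\ge6$ of sessions. For $2\le N\le5$ it is NP-hard under randomized reductions. We then locate two sharp thresholds. First, fix $N\ge6$ and consider instances in which the optima of a two-variable integer relaxation satisfy $x-\sqrt y\ge\theta\sqrt x$. Computing the optimal value takes polynomial time if $\theta>\sqrt{2(N-1)/(N-2)}$, and is NP-hard if $\theta$ is below this constant. Second, suppose the total dose $x$ is prescribed. An optimal schedule can then be found in polynomial time when $N\ge\log_2\log_2x$, but the problem is NP-hard under randomized reductions if this bound is lowered by any constant factor.

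Keywords: Nonconvex integer quadratic programs; computational complexity; radiotherapy fractionation.

## 1 Background and motivation

A radiotherapy schedule assigns a tumor dose $d_t$ to each of $N$ sessions. In the linear-quadratic model, its effect on the tumor and on each organ-at-risk (OAR) depends only on
$$x=\sum_{t=1}^N d_t\quad\text{and}\quad y=\sum_{t=1}^N d_t^2 .$$
With one OAR, the best schedule has a closed form [13]. Saberian, Ghate and Kim [17] showed that with any number of OAR it suffices to solve a linear program in $x$ and $y$. Their argument uses the fact that every pair with $\sqrt y\le x\le\sqrt{Ny}$ comes from a real schedule. Related work treats uncertain parameters [3], repopulation [4], and bounds on individual doses [6].

In these models doses are real numbers, whereas prescriptions are written in steps such as 0.1 Gy. We ask whether the problem remains easy when this is taken into account. Using the step as the unit of dose only rescales the parameters, and gives

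$$
\begin{aligned}
\text{(INTFRAC)}\quad\max_{\vec d}\ \ &\alpha_0\sum_{t=1}^N d_t+\beta_0\sum_{t=1}^N d_t^2,\\
\text{subject to }\ &s_m\sum_{t=1}^N d_t+\rho_ms_m^2\sum_{t=1}^N d_t^2\le \mathrm{BED}_m,\quad m=1,\dots,M,\\
&\vec d\in\mathbb Z_{\ge0}^N .
\end{aligned}
$$

The tumor has response parameters $\alpha_0,\beta_0$. OAR $m$ has sparing factor $s_m$, $\beta/\alpha$ ratio $\rho_m$, and tolerance $\mathrm{BED}_m$. These data are positive rationals written in binary, and $N$ is written in unary. We write (TOTFRAC) for the same problem with the total dose $x$ prescribed as part of the input.

The pairs $(x,y)$ attained by integers have a long history, starting with a lemma of Cauchy for $N=4$ [14] and continuing in the work of Pall [15] and Reznick [16]. They also encode the edge counts of unions of $N$ cliques. In that setting, Brueggeman and Hildebrand (see [5]) showed for $N\ge9$ that every $y\equiv x\pmod 2$ between $x^2/N+O(x)$ and $x^2-O(x^{3/2})$ is attained. He, Ma and Zhao [8] extended this to $N\ge7$, and showed that almost all such values are attained for $N\ge5$. Our Lemma 1 is an explicit statement of this kind, which we need as a tool.

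Such results do not cover the layer next to $y=x^2$, where one session carries nearly all of the dose. Our contribution is to determine how hard it is to optimize there. We are not aware of earlier complexity results for (INTFRAC), for (TOTFRAC), or for deciding whether a given pair is attained.

Our reductions start from PARTITION [7] and from the quadratic congruence problem of Manders and Adleman [11]. The former adapts the known reduction for finding a divisor in an interval (see the notes to Chapter 2 of [2]), with arguments of complex primes in place of logarithms of primes. Our algorithm builds on the familiar fact that greedy subtraction of squares ends in doubly logarithmically many steps.

## 2 Results

Theorem 1 gives the threshold in the distance from single-dosage schedules, and Theorem 2 gives the threshold in the number of sessions. "NP-hard" refers to deterministic polynomial-time Turing reductions. Our randomized reductions never err and run in expected polynomial time, so a polynomial algorithm for those problems would imply NP = ZPP.

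We begin with notation. A *schedule* is a nonnegative integer vector, and $S_N$ is the set of pairs $(x,y)$ attained by $N$-session schedules. Such pairs satisfy $x\le y\le x^2$ and $x\equiv y\pmod2$. A pair is *tolerable* if $s_mx+\rho_ms_m^2y\le\mathrm{BED}_m$ for all $m$. Decreasing either coordinate preserves tolerability.

Every schedule and every integer $f$ satisfy
$$y-(2f+1)x+Nf(f+1)=\sum_{t=1}^N(d_t-f)(d_t-f-1)\ge0. \tag{1}$$
Taking $f=\lfloor x/N\rfloor$ shows that the least value of $y$ for total $x$ is $\varphi_N(x)=(2f+1)x-Nf(f+1)$. It is attained by the *balanced* schedule, whose doses lie in $\{f,f+1\}$. Direct calculation gives
$$\frac{x^2}N\le\varphi_N(x)\le\frac{x^2}N+\min\Big\{x,\frac N4\Big\},\qquad \varphi_N(x+1)-\varphi_N(x)=2\lfloor x/N\rfloor+1. \tag{2}$$

If no dose exceeds $v$, where $v\ge x/2$, then
$$y\le v^2+(x-v)^2. \tag{3}$$
Indeed, let $u$ be the largest dose. If $u\le x/2$, then $y\le ux\le x^2/2$. Otherwise $y\le u^2+(x-u)^2$, which increases with $u$.

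Let $\bar\gamma$ and $\bar c$ be the largest nonnegative integers for which $(\bar\gamma,\bar\gamma^2)$ and $(N\bar c,N\bar c^2)$ are tolerable. The integer counterpart of the linear program in [17] is
$$
\begin{aligned}
\text{(2VARIP)}\quad\max_{x,y}\ \ &\alpha_0x+\beta_0y,\\
\text{subject to }\ &(x,y)\text{ tolerable},\\
&(2\bar c+1)x-N\bar c(\bar c+1)\le y\le\bar\gamma x,\\
&x\in\mathbb Z_{\ge0},\quad (y-x)/2\in\mathbb Z_{\ge0}.
\end{aligned}
$$
It is a relaxation of (INTFRAC), by (1) and because no feasible dose exceeds $\bar\gamma$. It can be solved in polynomial time [10].

Every optimal solution of (2VARIP) satisfies
$$y^*\ge\varphi_N(x^*). \tag{4}$$
To see this, note that $x^*\ge N(\bar c+1)$ would give $y^*\ge N(\bar c+1)^2$, contrary to the definition of $\bar c$. If $N\bar c\le x^*<N(\bar c+1)$, then (4) is one of the constraints. If $x^*<N\bar c$, comparison with the feasible point $(N\bar c,N\bar c^2)$ gives $y^*>N\bar c^2\ge\varphi_N(x^*)$.

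Finally, put
$$\theta_N=\sqrt{\frac{2(N-1)}{N-2}}.$$

We use *Cauchy's lemma* [14]: if $r,q$ are odd positive integers with $r^2<4q$ and $3q<r^2+2r+4$, then $(r,q)\in S_4$.

**Lemma 1.** *Let $N\ge5$, and let $x\ge0$ and $y$ be integers with $x\equiv y\pmod2$ and $\varphi_N(x)\le y\le x^2$.*

1. *If $y\le x^2/4$ or $x-\sqrt y\ge7\sqrt x$, then $(x,y)\in S_N$.*
2. *Let $N\ge6$ and $x\ge1$, and let $r$ be the least integer in $[0,x]$ with $(x-r)^2+\varphi_{N-1}(r)\le y$. If $r-18\sqrt r\ge\theta_N\sqrt x$, then $(x,y)$ is attained by an $N$-session schedule containing the dose $x-r$.*
3. *If $N\ge6$ and $x-\sqrt y\ge\theta_N\sqrt x+48x^{1/4}$, then $(x,y)\in S_N$.*

*Proof.* The case $x=0$ is trivial, so let $x\ge1$.

For item 1, first take $N=5$. We may assume $y>\varphi_5(x)$. Some schedule with total $x$ and sum of squares at most $y$ has doses of both parities: the balanced one if $5\nmid x$, and $(f+1,f-1,f,f,f)$ if $x=5f$. Removing a suitable dose shows that some odd $r\in[1,x]$ satisfies $(x-r)^2+r^2/4\le y$. Take the least such $r$ and put $q=y-(x-r)^2$. Then $q$ is odd and $4q>r^2$, so by Cauchy's lemma it suffices to show $q\le r^2/3$.

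If $y\le x^2/4$, this follows from $x^2/4\le(x-r)^2+r^2/3$. In the other case $r\ge x-\sqrt y\ge7\sqrt x$, and minimality of $r$ gives
$$q<4(x-r)+4+\frac{(r-2)^2}4\le\frac{r^2}4+4x\le\frac{r^2}4+\frac{4r^2}{49}<\frac{r^2}3 .$$

Now take $N\ge6$. If $y\ge\varphi_5(x)$, five sessions suffice. Otherwise $\varphi_n(x)\le y<\varphi_{n-1}(x)$ for some $6\le n\le N$. Select five doses of the balanced $n$-session schedule, let $x'$ be their sum, and put $y'=\varphi_5(x')+y-\varphi_n(x)$. Replacing these doses by four balanced ones shows that
$$\varphi_{n-1}(x)\le\varphi_n(x)-\varphi_5(x')+\varphi_4(x').$$
Hence $y'\le\varphi_4(x')-1\le x'^2/4$. By the case $N=5$, the five doses can be replaced by five that attain $(x',y')$.

For item 2, the balanced schedule shows that $r$ exists. Put $n=N-1$ and $q=y-(x-r)^2$, so that $q\ge\varphi_n(r)$ and $q\equiv r\pmod 2$. Minimality and (2) give
$$q<2(x-r)+1+\varphi_n(r-1)\le2x+r^2/n.$$
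The hypothesis implies $\theta_N^2x\le r^2-18r^{3/2}$, and $2/\theta_N^2=1-1/n\ge4/5$. Therefore $q<r^2-14r^{3/2}<(r-7\sqrt r)^2$, and item 1 gives $(r,q)\in S_n$.

For item 3, put $r_0=x-\sqrt y$. By item 1 we may assume $r_0<7\sqrt x$. Then $18\sqrt{r_0}<48x^{1/4}$, so $r_0-18\sqrt{r_0}\ge\theta_N\sqrt x$. The function $t-18\sqrt t$ increases wherever it is positive, and $r\ge r_0$, so item 2 applies. □

The next lemma shows that, closer to $y=x^2$, a pair can determine the largest dose.

**Lemma 2.** *Let $N\ge2$, $r\ge1$, $g\ge r+2$ and $q$ be integers with*
$$(r+1)^2-2g+1<q<2g+1+\frac{(r-1)^2}{N-1}.$$
*Then $(g+r,g^2+q)\in S_N$ if and only if $(r,q)\in S_{N-1}$.*

*Proof.* For sufficiency, append the dose $g$. Conversely, let $u$ be the largest dose of a schedule attaining $(x,y)=(g+r,g^2+q)$. If $u\le g-1$, then (3) gives $y\le(g-1)^2+(r+1)^2<y$. If $u\ge g+1$, then
$$y\ge u^2+\frac{(x-u)^2}{N-1}\ge(g+1)^2+\frac{(r-1)^2}{N-1}>y,$$
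because $u^2+(x-u)^2/(N-1)$ increases for $u\ge x/N$. Thus $u=g$. □

A single OAR is enough to isolate a line segment of pairs.

**Lemma 3.** *Let $b\ge0$, $T\ge1$ and $0\le x_-\le x_+\le T$ be integers. Put $\tau=1/(2T)$ and $\sigma=b+\tau$. An integer pair with $0\le x\le y$ satisfies*
$$T+\tau x_-\le\sigma x+y\le T+\tau x_+ \tag{5}$$
*if and only if $y+bx=T$ and $x_-\le x\le x_+$.*

*Proof.* The inequalities read $\tau(x_--x)\le y+bx-T\le\tau(x_+-x)$, so sufficiency is clear. If (5) holds, then $x\le y\le T$. The integer $y+bx-T$ then has absolute value at most $1/2$, so it vanishes, and the bounds on $x$ follow. □

The *segment instance* of (INTFRAC) maximizes $\sigma x+y$ subject to $\sigma x+y\le T+\tau x_+$. After division by $\sigma$, it has $M=1$, $\alpha_0=s_1=1$ and $\beta_0=\rho_1=1/\sigma$. By Lemma 3, its optimal value tells us whether the segment meets $S_N$.

**Theorem 1.** *Fix $N\ge6$ and $\theta>0$. Consider the instances of (INTFRAC) in which every optimal solution of (2VARIP) satisfies $x^*-\sqrt{y^*}\ge\theta\sqrt{x^*}$.*

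1. *If $\theta>\theta_N$, their optimal values can be computed in polynomial time.*
2. *If $\theta<\theta_N$, computing their optimal values is NP-hard, even when $M=1$.*

*Proof.* For item 1, solve (2VARIP). If $x^*\ge(48/(\theta-\theta_N))^4$, then (4) and Lemma 1 give $(x^*,y^*)\in S_N$, so the two optimal values agree. Otherwise $x^*$ and $y^*\le (x^*)^2$ are bounded by a constant. Every feasible schedule has $x\le x^*$ or $x\le y\le y^*$, so we can enumerate all of them.

For item 2, we use the theorem of Manders and Adleman [11]: given positive integers $h,\mu,K$, it is NP-complete to decide whether $k^2\equiv h\pmod\mu$ for some $k\in\{1,\dots,K\}$. We may assume $0\le h<\mu$ and $K\le\mu$. We first encode the congruence along a parabola in the plane of pairs, and then add one dose that turns the parabola into a line.

*The parabola.* Let $C$ be a large multiple of 1000, depending only on $N$ and $\theta$. For $e\in\{0,1\}$ put
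$$c=C\mu^2,\qquad w=\mu c^2,\qquad P=c+e,\qquad Q=\tfrac3{10}c^2+e.$$
For $1\le k\le K$ put
$$r_k=w+P+(c+1)k,\qquad q_k=w^2+Q+2c^2h+\big(2w(c+1)+1\big)k-c^2k^2 .$$
We make two claims.

(a) If $k^2\equiv h\pmod\mu$, then $(r_k,q_k)\in S_5$ for at least one value of $e$.

(b) If $k^2\not\equiv h\pmod\mu$, then for neither value of $e$ is $(r_k,q_k)$ attained by a schedule of any length.

Fix $k$. For an integer $j\in[-1,\mu+1]$, let $v_j=w+(c+1)k-j$. Then $v_j\ge w$ and $r_k-v_j=P+j$. Expanding $v_j^2$ gives
$$q_k-v_j^2=2c^2(h+\mu j-k^2)+F_j,\qquad F_j=Q+k-2ck(k-j)-(k-j)^2. \tag{6}$$
Since $|k-j|\le2\mu$, we have $|F_j-Q|\le5c\mu^2\le c^2/200$. Consequently
$$0.29c^2\le F_j\le0.31c^2,\qquad 0.99c\le P+j\le1.01c. \tag{7}$$
Moreover $F_j\equiv e+j\equiv P+j\pmod2$.

To prove (a), take $j=(k^2-h)/\mu\in[0,\mu]$ and choose $e$ so that $P+j$ is odd. By (6), removing the dose $v_j$ leaves the pair $(P+j,F_j)$. By (7) and Cauchy's lemma, this pair lies in $S_4$.

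To prove (b), take $j=\lfloor(k^2-h)/\mu\rfloor\in[-1,\mu]$. Then $h+\mu j-k^2\le-1$ and $h+\mu(j+1)-k^2\ge1$. From (6) and (7),
$$q_k<v_j^2,\qquad q_k>v_{j+1}^2+2c^2>v_{j+1}^2+(r_k-v_{j+1})^2.$$
The first inequality forces every dose to be at most $v_j-1=v_{j+1}$. As $v_{j+1}\ge r_k/2$, the second then contradicts (3).

*The line.* Fix a rational $\lambda$ with $\theta_N^{-2}<\lambda<\theta^{-2}$, and put
$$G=\lceil\lambda w^2\rceil,\qquad g_k=G-ck,\qquad x_k=g_k+r_k,\qquad y_k=g_k^2+q_k.$$
Then $x_k=G+w+P+k$, and the terms in $k^2$ cancel in $y_k$. The points $(x_k,y_k)$ are therefore exactly the integer points of a segment $y+bx=T$, $x_1\le x\le x_K$, where $b=2Gc-2w(c+1)-1$.

As $C\to\infty$, uniformly in $h,\mu,k,e$,
$$r_k/w\to1,\qquad q_k/w^2\to1,\qquad g_k/w^2\to\lambda. \tag{8}$$
In particular $b>0$ for large $C$. The inequality $\lambda>\theta_N^{-2}$ says that $1<2\lambda+1/(N-1)$. Hence, for large $C$, Lemma 2 applies to every $(g_k,r_k,q_k)$, and $(x_k,y_k)\in S_N$ if and only if $(r_k,q_k)\in S_{N-1}$.

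By (a) and (b), the congruence has a solution in $\{1,\dots,K\}$ if and only if the segment meets $S_N$ for some $e$. The optimal values of two segment instances decide this, and both instances have polynomial size.

*The restriction on instances.* It remains to check that these two instances belong to the class in the theorem. For large $C$, the pair $(x_K,y_K)$ is feasible for (2VARIP):

- It is tolerable, and $y_K-x_K\equiv q_K-r_K\equiv0\pmod2$.
- It dominates $(g_K,g_K^2)$, so $\bar\gamma\ge g_K$. Since $q_K\le g_Kr_K$, we get $y_K\le g_Kx_K\le\bar\gamma x_K$.
- Since $y_K/x_K^2\to1$, (2) gives $y_K\ge\varphi_N(x_K)$. This implies $y_K\ge x_K$ and, by (1), the remaining constraint.

By Lemma 3 it is the only feasible pair attaining the upper bound $T+\tau x_K$, so it is the unique optimum. Finally, $g_K\le\sqrt{y_K}\le g_K+q_K/(2g_K)$, so (8) gives $(x_K-\sqrt{y_K})/\sqrt{x_K}\to\lambda^{-1/2}>\theta$. □

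**Remark 1.** *With $\lambda=1$ we have $q_k<2g_k$, and one reduction works for all $N\ge6$ at once. Thus (INTFRAC) stays NP-hard when the number of sessions grows with the input.*

When the total dose is prescribed, additional sessions do help. To show how many are needed, we use the rings $R=\mathbb Z[i]$ and $R=\mathbb Z[\omega]$, where $\omega=e^{2\pi i/3}$. Mitsui's prime number theorem [12], in the form of [9, Theorem 1.2.1], provides constants $A_R,a_R>0$ such that
$$\sum_{p\in D,\ p\text{ prime in }R}\log|p|^2=A_R\operatorname{area}(D)+O\big(Z^2e^{-a_R\sqrt{\log Z}}\big), \tag{9}$$
uniformly over open convex sets $D\subset\{|z|<Z\}$. The NP-complete problem PARTITION asks whether positive integers $a_1,\dots,a_n$ admit signs with $\sum\pm a_j=0$ [7].

**Lemma 4.** *Given an instance of PARTITION, put $\eta=1/(100\sum a_j)$. For either ring, one can find in expected polynomial time an element $z_0\in R$, with norm $\nu=|z_0|^2\ge(6/\eta)^2$, that has the following properties.*

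1. *If the answer is yes, some $z\in R$ of norm $\nu$ has $|\arg z|\le0.1\eta$. For $R=\mathbb Z[\omega]$ we can also require $z\equiv z_0\pmod{1-\omega}$.*
2. *If the answer is no, every $z\in R$ of norm $\nu$ makes an angle of at least $0.9\eta$ with every unit.*

*Proof.* Let $Z=2^{\lceil C\log^2(n/\eta)\rceil}$ for a large constant $C$, and let $B=\lfloor Z\eta/(100n)\rfloor$. Write $\iota$ for $i$ or $\omega$, according to the ring. For each $j$, compute $z_j\in R$ within distance 2 of $(Z/2)e^{ia_j\eta}$, and let
$$D_j=\{z_j+u+v\iota:\ 0<u,v<B\}.$$
Points of $D_j$ have modulus between $Z/4$ and $Z$, and argument within $\eta/(10n)$ of $a_j\eta$.

For large $C$, the main term of (9) dominates the error on $D_j$. A fraction $\Omega(1/\log Z)$ of its lattice points are therefore prime. None lies in the direction of a unit, so their norms are rational primes. At most twelve elements share a prime norm. Sampling and primality testing [1] thus produce $p_j\in D_j$ with distinct prime norms in expected polynomial time. Put $z_0=\prod p_j$.

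By unique factorization, the elements of norm $\nu$ are the unit multiples of the products that contain either $p_j$ or $\bar p_j$ for each $j$. Such a product has argument within $0.1\eta$ of $\eta\sum\pm a_j$, and $|\eta\sum\pm a_j|\le0.01$. Both assertions about angles follow. The congruence holds because $\bar p\equiv p\pmod{1-\omega}$. □

**Theorem 2.** *Consider (TOTFRAC) with total dose $x\ge4$ and input length $L$.*

1. *A deterministic algorithm finds an optimal schedule, or detects infeasibility, in time $L^{O(1)}x^{O(2^{-N})}$, with absolute implied constants. In particular, it runs in polynomial time when $N\ge\log_2\log_2x$.*
2. *Even when $M=1$, the problem is NP-hard under randomized reductions for each fixed $N\ge3$. For each fixed $\varepsilon\in(0,1)$, the same holds on instances with $N\ge(1-\varepsilon)\log_2\log_2x$.*

*Proof.* For item 1, let $Y\le x^2$ be the largest integer with $Y\equiv x\pmod2$ for which $(x,Y)$ is tolerable. We must maximize $y$ over schedules with total $x$ and $y\le Y$. Call this task $(N,x,Y)$, and call $\Delta=Y-\varphi_N(x)$ its *excess*. The task is feasible exactly when $\Delta\ge0$.

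*Small excess.* Let $f=\lfloor x/N\rfloor$. In a feasible schedule, the nonnegative terms in (1) sum to at most $\Delta$, so
$$|d_t-f|\le\sqrt\Delta+1. \tag{10}$$
Dynamic programming over the partial sums of $d_t-f$ and of $(d_t-f)(d_t-f-1)$ solves the task in time polynomial in $N$, $\log x$ and $\Delta$.

*Branching.* Let $N\ge6$, and put $H(u)=u^2+\varphi_{N-1}(x-u)$ for integers $0\le u\le x$. This is the least sum of squares of a schedule containing the dose $u$. Let $g$ be the largest $u$ with $H(u)\le Y$. It can be found by bisection, since $H$ is convex with a minimum at $\lceil x/N\rceil$. No feasible schedule has a dose above $g$. If $g=x$, a single dose is optimal, so assume that $r=x-g\ge1$.

We claim that some optimal schedule has a dose in $[g-J,g]$, where $J=10^6$. This is trivial if $x\le J$, so let $x>J$.

If $r\ge4\sqrt x$, then $r-18\sqrt r\ge r/2\ge\theta_N\sqrt x$. By item 2 of Lemma 1, a schedule containing $g$ attains $Y$.

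If $r<4\sqrt x$, let $u$ be the largest dose of an optimal schedule, and let $y$ be its sum of squares. Then $g^2\le H(g)\le y\le ux$, so $x-u\le(x^2-g^2)/x\le2r$. Hence $g^2\le y\le u^2+4r^2$. Since $g\ge x/2$, we obtain $g-u\le4r^2/g\le128$. The claim follows.

It therefore suffices to solve the tasks
$$\big(N-1,\ x-u,\ \min\{Y-u^2,(x-u)^2\}\big)$$
for the nonnegative integers $u\in[g-J,g]$ with $H(u)\le Y$. There are at most $J+1$ of them.

*Decrease of the excess.* The task for $u$ has excess $\Delta'\le Y-H(u)<H(g+1)-H(u)$. The dose $g$ occurs in a feasible schedule, so (10) gives $g-x/N\le\sqrt\Delta+1$. By (2), for $0\le v\le g$,
$$H(v+1)-H(v)=2v-2\Big\lfloor\frac{x-v-1}{N-1}\Big\rfloor\le\frac{2N}{N-1}\Big(v-\frac xN\Big)+2\le3\sqrt\Delta+5.$$
Summing at most $J+1$ increments gives
$$\Delta'+1\le A\sqrt{\Delta+1},\qquad A=6(J+1).$$

Initially $\Delta+1\le x^2$. After $j$ levels of branching, every excess is therefore below $A^2x^{2^{1-j}}$, where $x$ is the original total. Stop at depth
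$$\min\big\{\max\{N-5,0\},\ \lceil\log_2\log_2x\rceil\big\}.$$
The tree has $(\log x)^{O(1)}$ nodes, and each unsolved leaf has excess below $A^2\max\{4,x^{2^{6-N}}\}$. Applying dynamic programming at these leaves proves item 1.

For item 2, note that $(x,y)\in S_N$ can be decided by solving (TOTFRAC) with total $x$ and one OAR constraint that is tight at $(x,y)$. It suffices to prove hardness of this membership problem.

*Three sessions.* Apply Lemma 4 with $R=\mathbb Z[\omega]$. The interval
$$\big[(1+0.2\eta)\sqrt\nu,\ (1+0.7\eta)\sqrt\nu\,\big] \tag{11}$$
has length at least 3, so it contains an integer $x\equiv z_0\pmod{1-\omega}$. Then $x^2\equiv\nu\pmod3$, and $y=(x^2+2\nu)/3$ is an integer with $x\le y\le x^2$.

The map $\vec d\mapsto z=d_1+d_2\omega+d_3\omega^2$ is a bijection from the integer triples with sum $x$ onto the elements $z\equiv x\pmod{1-\omega}$. It satisfies
$$2|z|^2=3\sum_t d_t^2-x^2,\qquad 3d_t=x+2\operatorname{Re}(z\omega^{1-t}).$$
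Thus the triple has sum of squares $y$ exactly when $|z|^2=\nu$. Let $\psi\in[0,\pi/3]$ be the angle from such a $z$ to the nearest of $1,\omega,\omega^2$. Then
$$3\min_td_t=x-\sqrt\nu\,(\cos\psi+\sqrt3\sin\psi).$$
The expression in parentheses increases with $\psi$. It is at most $1+0.2\eta$ when $\psi\le0.1\eta$, and at least $1+0.8\eta$ when $\psi\ge0.9\eta$. By Lemma 4 and (11), $(x,y)\in S_3$ exactly when the PARTITION answer is yes.

*More sessions.* Suppose $3\le r\le q\le r^2$. Lemma 2 with $g=r^2$ gives
$$(r,q)\in S_{N-1}\iff(r^2+r,\ r^4+q)\in S_N,$$
and the new pair satisfies the same inequalities. Iterating from $(x,y)$ yields an equivalent membership question for $S_N$, whose total $x^{(N)}$ satisfies $x^{(N)}+1\le(x+1)^{2^{N-3}}$. This settles every fixed $N\ge3$.

Finally, put $\ell=\log_2\log_2(x+1)$ and $N=\max\{3,\lceil\ell/\varepsilon\rceil\}$. The resulting numbers have $O(2^N\log x)$ bits, which is polynomial in $\log x$. Also $\log_2\log_2x^{(N)}\le N+\ell\le(1+\varepsilon)N$, so $N\ge(1-\varepsilon)\log_2\log_2x^{(N)}$. □

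The same construction covers the short treatment courses omitted from Theorem 1.

**Corollary 1.** *For each $N\in\{2,3,4,5\}$, computing the optimal value of (INTFRAC) with $M=1$ is NP-hard under randomized reductions.*

*Proof.* For $N\ge3$, encode the membership question above as a segment instance with $b=0$, $T=y$ and $x_-=x_+=x$.

For $N=2$, apply Lemma 4 with $R=\mathbb Z[i]$. Use the segment instance with $b=0$, $T=\nu$, $x_-=0$, and $x_+$ an integer in (11). A schedule with $y=\nu$ corresponds to an element $d_1+id_2$ of norm $\nu$ in the first quadrant. Its total is $\sqrt\nu(\cos\psi+\sin\psi)$, where $\psi\in[0,\pi/4]$ is the angle to the nearest axis. If the answer is yes, some total is at most $(1+0.1\eta)\sqrt\nu\le x_+$. If it is no, every total is at least $(1+0.8\eta)\sqrt\nu>x_+$. □

The positive results also combine into an exact method that needs no restriction on the location of the optimum.

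**Corollary 2.** *For $N\ge5$, an optimal schedule for (INTFRAC) can be found by solving one two-variable integer linear program and $O(1+\sqrt{\bar\gamma})$ instances of (TOTFRAC).*

*Proof.* A schedule with total below $\bar\gamma$ is worse than the single dose $\bar\gamma$. Let $\hat x=\bar\gamma+O(1+\sqrt{\bar\gamma})$ be the least integer with $\hat x-7\sqrt{\hat x}\ge\bar\gamma+1$. A tolerable pair with $x\ge\hat x$ has $\sqrt y<\bar\gamma+1$, and hence $x-\sqrt y\ge7\sqrt x$.

Solve (2VARIP) with the added constraint $x\ge\hat x$. The proof of (4) is unchanged. By Lemma 1, the optimum $(x^*,y^*)$, if there is one, lies in $S_N$. It remains to solve (TOTFRAC) for the totals $\bar\gamma,\dots,\hat x-1$ and $x^*$, and to keep the best schedule. □

## 3 Discussion

The constant $\theta_N$ has a simple interpretation. Schedules with one large dose $x-r$ have their values of $y$ in a band of width about $r^2(N-2)/(N-1)$. Consecutive bands are about $2x$ apart, so they begin to overlap at $r\approx\theta_N\sqrt x$. Theorem 1 shows that tractability ends at this same point. Unless P = NP, there is no interval of values of $\theta$ below $\theta_N$ in which a stronger method could replace the two-variable program.

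Conventional treatments lie far from the hard layer. For example, take $N=30$, a step of 0.1 Gy, and a tumor with $\alpha/\beta=5$ Gy. Take two OAR that receive the full tumor dose, with $\alpha/\beta$ ratios of 10 and 2 Gy and tolerances of 80 and 150 Gy. In steps, we maximize $x+y/50$ subject to $x+y/100\le800$ and $x+y/20\le1500$. The continuous optimum $(625,17500)$ has the wrong parity. The optimum of (2VARIP) is $(625,17499)$, which is attained by Lemma 1. One optimal schedule gives 2.7 Gy fourteen times, 2.8 Gy five times, 3.8 Gy twice, and 1.7 and 1.4 Gy once each.

Our hardness results concern the structure of the model rather than clinical computing times. They are weak in the usual sense, since dynamic programming solves (INTFRAC) in time polynomial in the input length and $\bar\gamma$. The hard instances have very fine steps and equal effective $\alpha/\beta$ ratios for the tumor and the OAR. We have not optimized the constants in Theorem 2. We also leave open the case $\theta=\theta_N$, the corresponding threshold for $N=5$, and whether the randomized reductions can be made deterministic.

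Finally, the continuous problem is interpreted in [17] as a farthest-point problem over an intersection of balls with collinear centers. In our segment instances there is only one ball, its center lies on the diagonal, and distance is measured from that center. Finding the farthest nonnegative lattice point in such a ball is therefore NP-hard in every fixed dimension $N\ge6$. Under randomized reductions it is NP-hard already in the plane.

## References

[1] M Agrawal, N Kayal, and N Saxena. PRIMES is in P. *Annals of Mathematics*, 160(2):781–793, 2004.

[2] S Arora and B Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[3] H Badri, Y Watanabe, and K Leder. Robust and probabilistic optimization of dose schedules in radiotherapy. arXiv:1503.00399, 2015.

[4] T Bortfeld, J Ramakrishnan, J N Tsitsiklis, and J Unkelbach. Optimization of radiation therapy fractionation schedules in the presence of tumor repopulation. arXiv:1312.1332, 2013.

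[5] P Erdős, Z Füredi, B L Rothschild, and V T Sós. Induced subgraphs of given sizes. *Discrete Mathematics*, 200:61–77, 1999.

[6] L A Fernández and L Fernández. Analytical solution to the radiotherapy fractionation problem including dose bound constraints. arXiv:2102.08237, 2021.

[7] M R Garey and D S Johnson. *Computers and Intractability*. W H Freeman, 1979.

[8] J He, J Ma, and L Zhao. Improvements on induced subgraphs of given sizes. arXiv:2101.03898, 2021.

[9] W Kai. Notes on Mitsui's prime number theorem with Siegel zeros. arXiv:2209.11816, 2022.

[10] H W Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

[11] K L Manders and L Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16(2):168–184, 1978.

[12] T Mitsui. Generalized prime number theorem. *Japanese Journal of Mathematics*, 26:1–42, 1956.

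[13] M Mizuta, S Takao, H Date, N Kishimoto, K L Sutherland, R Onimaru, and H Shirato. A mathematical study to select fractionation regimen based on physical dose distribution and the linear-quadratic model. *International Journal of Radiation Oncology Biology Physics*, 84(3):829–833, 2012.

[14] M B Nathanson. A short proof of Cauchy's polygonal number theorem. *Proceedings of the American Mathematical Society*, 99(1):22–24, 1987.

[15] G Pall. Simultaneous quadratic and linear representation. *Quarterly Journal of Mathematics*, 2:136–143, 1931.

[16] B Reznick. The sum of the squares of the parts of a partition, and some related questions. *Journal of Number Theory*, 33(2):199–208, 1989.

[17] F Saberian, A Ghate, and M Kim. A two-variable linear program solves the standard linear-quadratic formulation of the fractionation problem in cancer radiotherapy. *Operations Research Letters*, 43(3):254–258, 2015.
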